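# Single-Exponential Formulations for the Maximum Common Induced Subgraph Problem with up to Linearly Many Errors

Claude

*Autonomous unpublished manuscript*

**Abstract** We give a complete linear description, with additional variables, of the Maximum Common Induced Subgraph (**MCIS**) polytope. For any two graphs with at most $n$ vertices it has size $O(6.5^n)$. More generally, the convex hull of the vertex mappings that violate at most $k$ adjacency conditions has a description of size $2^{O(n)}(1+k/n)^{5n}$. Both can be constructed within the same time bounds. It follows that the edit distance $D$ of two arbitrary graphs, with nonnegative vertex costs and unit edge costs, can be computed in time $(2+D/n)^{O(n)}$. For $k=O(n)$ the worst-case extension complexity is $2^{\Theta(n)}$. Under the Exponential Time Hypothesis, the base of the running time must grow polynomially with $k/n$. We also show that branch-and-bound on the assignment variables can need $n^{\Omega(n)}$ nodes, even with all independent set inequalities of the association graph.

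**Keywords** Maximum Common Induced Subgraph · Polyhedral Combinatorics · Extended Formulations · Graph Edit Distance · Branch-and-Bound

## 1 Introduction

Comparing molecules, images or networks often amounts to matching the vertices of two graphs. In the Maximum Common Induced Subgraph problem (**MCIS**) the matching must preserve adjacency and non-adjacency. In applications some vertex pairs are more alike than others, and the edges may be noisy. We therefore consider the following problem.

> **Input:** graphs $G$ and $H$ with at most $n$ vertices each, a weight for every pair in $V(G)\times V(H)$, and an integer $k\ge 0$.
>
> **Goal:** find an injection of maximum weight from a subset of $V(G)$ into $V(H)$ that makes at most $k$ errors.

An *error* is an edge mapped to a non-edge, or a non-edge mapped to an edge. The **MCIS** is the case of unit weights and $k=0$. We write $P_k(G,H)$ for the convex hull of the feasible solutions.

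Piva and de Souza (2012) studied the **MCIS** polytope $P_0(G,H)$ and found large families of facets. Their experiments favoured treating the problem directly over treating it as a Clique problem. However, cutting planes did not pay off, and a combinatorial algorithm was much faster. They called for further study of the polytope, in particular to handle side constraints. This leaves open how large a complete description must be, and whether the structure of the problem gives a provable advantage over Clique.

Exact methods in current use search through partial mappings (McCreesh et al, 2017; Kothalawala et al, 2026). For one search of this kind, Suters et al (2005) proved the bound $O((n+1)^n)$. With unit weights and $k=0$, one can instead compare canonical forms (Babai and Luks, 1983) of all induced subgraphs in time $2^{n+o(n)}$, and we do not improve on that case. That method does not handle weights on pairs and gives no description of the polytope. Extending it by guessing the errors costs a factor $n^{O(k)}$.

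For graph edit distance, Bülte et al (2026) recently improved the general bound $O^*(n!)$ to $O^*((4+\varepsilon)^n)$ when one graph has strictly sublinear separators. Their result allows arbitrary edge costs. Under the Exponential Time Hypothesis (**ETH**), time $n^{o(n)}$ is impossible in general (Cygan et al, 2017). On the polyhedral side, Jaffke et al (2020) gave small formulations for permutation groups that embed in graphs of bounded degree and treewidth.

Our upper bounds make no assumption on the graphs. The results are the following.

1. $P_0(G,H)$ has an extended formulation of size $O(6.5^n)$, and $P_k(G,H)$ has one of size $2^{O(n)}(1+k/n)^{5n}$. The problem above can be solved within the same bounds (Propositions 3 and 7).
2. The edit distance $D$, with nonnegative vertex costs and unit edge costs, can be found in time $(2+D/n)^{O(n)}$. Maximum Common Edge Subgraph and Subgraph Isomorphism take time $(2+d)^{O(n)}$ when both graphs have at most $dn$ edges (Proposition 11).
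3. For $k=O(n)$, size $2^{\Omega(n)}$ is necessary in the worst case (Section 4.3). Under **ETH**, the weighted problem with $k\le dn$ needs time $d^{\Omega(n)}$ for every large constant $d$ (Proposition 12).
4. Suppose that both graphs have $n$ vertices and are regular, triangle-free and of bounded degree, and that the **MCIS** optimum is at most $(1-\delta)n$ for a fixed $\delta>0$. Then branching on the assignment variables needs $n^{\Omega(n)}$ nodes, even with all the facets of Piva and de Souza (Proposition 10).

Our construction uses corresponding vertex classes in the two graphs and branches in a smallest class, as in McCreesh et al (2017). Partition refinement also underlies the nonfactorial isomorphism test of Goldberg (1983). The new ingredients are a backward marking argument that counts the distinct subproblems, and a way of postponing errors so that their positions need not all be guessed.

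Section 2 fixes the terminology and Section 3 presents the models. Section 4 contains the formulations and a lower bound on their size. Section 5 deals with the Clique formulation and Section 6 with the algorithmic consequences. Section 7 concludes.

## 2 Basic definitions

*Graph Theory.* Graphs are simple and undirected, and their vertices are numbered. We put $G(u,v)=1$ if $uv\in E(G)$ and $G(u,v)=0$ otherwise. The closed neighbourhood of $v$ is $N[v]$. A *mapping* is an injection $\varphi:S\to V(H)$ with $S\subseteq V(G)$. A pair $\{u,v\}\subseteq S$ is an *error* if $G(u,v)\ne H(\varphi(u),\varphi(v))$. The number of errors is $\operatorname{err}(\varphi)$, and $\varphi$ is *exact* if this number is zero.

*Polyhedra.* An *extended formulation* of a polytope is a linear system whose solution set projects linearly onto it. The least number of inequalities in such a system is the *extension complexity*. It does not increase when we pass to a face or to a linear image. In running times, an arithmetic operation on weights counts as one step.

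*Counting.* Suppose that an object is produced by a sequence of choices, and that for every object the product of the numbers of options met is at most $R$. Then there are at most $R$ objects, because uniformly random choices produce each one with probability at least $1/R$.

We also need a version of the familiar smaller-half argument (Hopcroft, 1971). Start with one class of $N$ elements. Repeatedly delete an element or *split* a class into two nonempty classes. The *order* of a split is the cardinality of its smaller part.

**Proposition 1** *At most $N/s$ splits have order at least $s$. The product of the orders of all splits is at most $2.23^N$.*

*Proof* The sum of $\max\{|A|-s,0\}$ over the classes $A$ is initially at most $N$ and never increases. It decreases by $s$ at each split of order at least $s$. This gives the first claim. Hence the natural logarithm of the product is at most
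$$N\sum_{s\ge2}\frac1s\ln\frac{s}{s-1}.$$
The first four terms of the series sum to less than $0.6$. The others sum to at most $\sum_{s\ge6}1/(s(s-1))=0.2$. Finally, $e^{0.8}<2.23$. □

## 3 Integer Programming and Flow Models

As in Piva and de Souza (2012), a mapping $\varphi$ is represented by the binary vector $y^\varphi$ with $y^\varphi_{ij}=1$ exactly when $\varphi(i)=j$. Thus
$$P_k(G,H)=\operatorname{conv}\{y^\varphi:\operatorname{err}(\varphi)\le k\}.$$

Consider an acyclic network with a *root* and a *terminal*, in which some arcs carry a label $(i,j)\in V(G)\times V(H)$. It *represents* $P_k(G,H)$ if no label is repeated on a root–terminal path and the label sets of these paths are precisely the mappings with at most $k$ errors. Consider the system
$$f\ge0,\qquad f\text{ is a unit flow from the root to the terminal},\qquad y_{ij}=\sum_{a\text{ labelled }(i,j)}f_a. \tag{1}$$
Every such flow is a convex combination of paths. Therefore (1) is an extended formulation of $P_k(G,H)$, with one inequality per arc. This use of dynamic programming is standard (Martin et al, 1990). A linear objective is maximized by a longest path computation, so it remains to construct a small network.

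## 4 Theoretical Study of the Polytopes

Section 4.1 treats exact mappings and introduces the marking argument. Section 4.2 treats mappings with errors. Section 4.3 gives the lower bound.

### 4.1 Exact Mapping

Fix a nonempty domain $S\subseteq V(G)$ and let $N=|S|$. We process its vertices in $N$ steps. After step $t$, the set $U_t$ of unprocessed vertices has a partition $\mathcal A_t$ into nonempty classes. Initially $U_0=S$ and $\mathcal A_0=\{S\}$.

At step $t$, take a class of minimum cardinality $s_t$, breaking ties by a fixed rule. Remove its first vertex $v_t$. Then split each class that contains both neighbours and non-neighbours of $v_t$ into these two parts. This schedule depends only on $G$ and $S$.

A *state* of level $t$ assigns pairwise disjoint sets $B(A)\subseteq V(H)$ to the classes $A\in\mathcal A_t$, with $|B(A)|=|A|$. The root is joined to all states of level $0$, and the empty state of level $N$ is joined to the terminal.

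To leave a state of level $t-1$, choose a vertex $w$ in the set assigned to the class of $v_t$, and remove $v_t$ and $w$. For every remaining class $A$, require that $w$ has as many neighbours in $B(A)$ as $v_t$ has in $A$. When $A$ is split by adjacency to $v_t$, split $B(A)$ correspondingly by adjacency to $w$. This gives a state of level $t$, and the arc to it is labelled $(v_t,w)$. Equal states of the same level form a single node, and only states reachable from the root are kept.

Take a path from the root to a state of level $t$, with labels $(v_r,w_r)$. A *witness* of the path is an injection $\varphi:S\to V(H)$ such that $\varphi(v_r)=w_r$ for $r\le t$ and $\varphi(A)=B(A)$ for $A\in\mathcal A_t$. A witness exists because corresponding sets have equal sizes. By backward induction along the path,
$$\varphi(A)=B(A)\quad\text{for every class }A\text{ of every state on the path.} \tag{2}$$

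If the path reaches level $N$, then (2) shows that $\varphi$ preserves adjacency between each $v_t$ and all later vertices. So $\varphi$ is exact. Conversely, an exact mapping with domain $S$ defines a path by $B(A)=\varphi(A)$.

**Proposition 2** *For fixed $S$, each level has at most $2^nN\,2.23^N$ reachable states.*

*Proof* Fix a level $t$. We mark some of the steps $t,t-1,\dots,1$, in this order. Put $K_t=U_t$. Step $r$ is *marked* if it splits a class into two parts that both meet $K_r$. Put $K_{r-1}=K_r\cup\{v_r\}$ if step $r$ is marked, and $K_{r-1}=K_r$ otherwise. Then $K_r\subseteq U_r$, and the marks depend only on the schedule and on $t$.

**(1)** We first show that only marked steps contribute to the count. Take a path to a state of level $t$, with witness $\varphi$. There are at most $2^n$ possibilities for the set $\varphi(K_0)$. Starting from it, we recover the sets $\varphi(A\cap K_r)$, $A\in\mathcal A_r$, for $r=1,\dots,t$.

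At an unmarked step, the nonempty sets of the form $A\cap K_r$ are the same as before, so nothing has to be specified. At a marked step we specify $\varphi(v_r)$. It belongs to the known set $\varphi(A\cap K_{r-1})$, where $A$ is the class of $v_r$, so there are at most $s_r$ possibilities. The new sets are then obtained by adjacency to $\varphi(v_r)$.

For $r=t$ we have recovered the state. Thus the number of states is at most $2^n\prod_{r\text{ marked}}s_r$.

**(2)** We now bound this product. Let $r<r'$ be consecutive marked steps, so that $K_r=K_{r'-1}$. Step $r$ has a split whose two parts both contain a vertex of $K_r$. These two vertices are still unprocessed when step $r'$ begins, and at that moment every class has at least $s_{r'}$ elements. The class containing a vertex only shrinks over time. Hence that split has order at least $s_{r'}$.

So the factor of every marked step, except the first, is at most the order of a split made at the preceding marked step. The first factor is at most $N$. Proposition 1 completes the proof. □

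**Proposition 3** *For any two graphs with at most $n$ vertices, a network representing $P_0(G,H)$ can be constructed in time $O(6.5^n)$. In particular, the **MCIS** polytope has extension complexity $O(6.5^n)$.*

*Proof* Join the networks of all domains $S$ in parallel, and add one arc for the empty mapping. Generate the states level by level. Each has at most $n$ outgoing arcs. Up to a polynomial factor, the work is
$$2^n\sum_S2.23^{|S|}\le(2\cdot3.23)^n=6.46^n.\qquad\square$$

### 4.2 Mapping with Errors

When errors are allowed, the neighbourhood of $v_t$ is no longer mapped onto the neighbourhood of its image. Guessing all the exceptions would be too expensive. We therefore split a class only when there are few exceptions compared with the part being split off. Otherwise we store that part in a list and settle it later. Lists compete with classes when the next vertex is selected.

We first describe what happens in $G$. The procedure below has some free choices, the first of which is a nonempty domain $S$. It maintains $U_t$ and $\mathcal A_t$ as before. For each completed step $r$, it also maintains a *list* $X_r$ of unprocessed vertices and a number $b_r$. The *price* of a class is its cardinality. The price of a nonempty list $X_r$ is $b_r$.

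Step $t$ has four parts.

**(a)** Among the classes and the nonempty lists, take one of least price, breaking ties by a fixed rule. Let $x$ be its first vertex. If it is a class, put $v_t=x$. If it is a list, choose between two options:

- *accept*: put $v_t=x$;
- *reject*: delete $x$ from this list only, and repeat (a).

The class or list that supplies $v_t$ is the *source* of the step. Its price is $s_t$.

**(b)** Remove $v_t$ from its class and from all lists. Choose an integer $\mu_t\ge0$ and put $b_t=5\mu_t^2+1$.

**(c)** For each remaining class $A$, let $\alpha$ be the majority value of $G(v_t,\cdot)$ on $A$, with $\alpha=0$ in case of a tie. Put
$$D=\{u\in A:G(v_t,u)\ne\alpha\},\qquad p=|D|.$$
If $p\ge1$, choose between two options:

- *defer*: leave $A$ unchanged;
- *split*: choose $C\subseteq D$ with $|D\setminus C|\le\sqrt p/2$, and replace $A$ by $C$ and $A\setminus C$.

Give each resulting class a *reference value* $\rho_t$. It is $1-\alpha$ for $C$, and it is $\alpha$ for $A\setminus C$ or for an unsplit class $A$.

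**(d)** Create the list $X_t$, with initial content
$$X_t^0=\bigcup_{A\in\mathcal A_t}\{u\in A:G(v_t,u)\ne\rho_t(A)\}.$$

A *plan* is a complete run with $\sum_t\mu_t\le k$, at most $k$ rejections and at most $k$ deferrals. Plans do not involve $H$.

Let $g(p)=(2p+1)^{\sqrt p/2}$. A set with at most $2p$ elements has at most $g(p)$ subsets of size at most $\sqrt p/2$.

**Proposition 4** *In every plan, the product of $g(p)$ over all splits is at most $2^{19n}$. There are at most $2^{20n}\binom{n+k}{n}^3$ plans.*

*Proof* In a split we have $p/2\le|C|\le p\le|A|/2$, so its order is $|C|$. By Proposition 1, at most $n/2^i$ splits have order in $[2^i,2^{i+1})$. Each of them has $p<2^{i+2}$, and so $\log_2g(p)\le(i+3)2^{i/2}$. The first claim follows from $\sum_{i\ge0}(i+3)2^{-i/2}<19$.

There are at most $2^n$ domains and, for each, at most $\binom{n+k}n$ sequences $(\mu_t)$. The sequence of decisions in (a) is a prefix of a word with $n$ acceptances and $k$ rejections. There are at most $n$ splits, so the sequence of decisions in (c) is a prefix of a word with $n$ splits and $k$ deferrals. Each of these two words can be chosen in $\binom{n+k}n$ ways.

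Once all this is fixed, only the sets $C$ remain to be chosen, each with at most $g(p)$ options. By the counting principle of Section 2, they give at most $2^{19n}$ plans. □

Every partial run within the three budgets extends to a plan: always accept, take $\mu_t=0$, and split with $C=D$. So the plans can be listed in polynomial time per plan. Here and below we may assume $k\le n^2$.

We now build a network for a fixed plan. A *state* of level $t$ consists of:

- sets $B(A)$, $A\in\mathcal A_t$, as in Section 4.1;
- a subset $Y_r$ of their union, for each list $X_r$ that is nonempty at the end of step $t$.

All states of level $0$ are joined to the root. An arc from level $t-1$ to level $t$, labelled $(v_t,w)$, is obtained as follows.

**(a′)** Choose $w$ in the set assigned to the class of $v_t$. If the source of step $t$ is the list $X_r$, require also $w\in Y_r$. Let $\ell$ be the number of indices $r<t$ such that $v_t\in X_r$ and $w\in Y_r$, where the lists are taken at the end of (a).

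**(b′)** Remove $w$ from all sets of the state.

**(c′)** For each split of step $t$, with data $A,\alpha,p,C$, put
$$D'=\{x\in B(A):H(w,x)\ne\alpha\}.$$
Choose $C'\subseteq D'$ with $|C'|=|C|$ and $|D'\setminus C'|\le\sqrt p/2$. Assign $C'$ to $C$, and $B(A)\setminus C'$ to $A\setminus C$.

**(d′)** Create $Y_t$, with initial content
$$Y_t^0=\bigcup_{A\in\mathcal A_t}\{x\in B(A):H(w,x)\ne\rho_t(A)\},$$
and require $|Y_t^0|\le b_t$. Discard every $Y_r$ whose list $X_r$ is now empty.

The *charge* of this arc is $|X_t^0|+|Y_t^0|-2\ell$. Witnesses are defined as before, and (2) still holds. A path is *complete* if it goes from the root to level $N=|S|$.

**Proposition 5** *The mapping $\varphi$ of a complete path has $\operatorname{err}(\varphi)$ at most the total charge of the path. Conversely, every nonempty mapping $\varphi$ with at most $k$ errors belongs to a complete path, for some plan, of total charge $\operatorname{err}(\varphi)$.*

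*Proof* **(1)** Take a complete path. By (2), a vertex $u\in U_t$ and its image are compared with the same reference value at step $t$. Thus $\{v_t,u\}$ is an error if and only if exactly one of $u\in X_t^0$ and $\varphi(u)\in Y_t^0$ holds. It follows that
$$\operatorname{err}(\varphi)=\sum_t\Big(|X_t^0|+|Y_t^0|-2\,|\varphi(X_t^0)\cap Y_t^0|\Big). \tag{3}$$
The numbers $\ell$ count the pairs $(t,u)$ such that $u\in X_t^0$, $\varphi(u)\in Y_t^0$, and $u$ is never rejected from $X_t$. So the total charge is at least (3). Equality holds if no vertex $u$ with $\varphi(u)\in Y_t^0$ is rejected from $X_t$.

**(2)** Given $\varphi$, take $S$ to be its domain and make the free choices as follows.

- In (a), reject $x$ from $X_r$ exactly when $\{v_r,x\}$ is an error.
- In (b), let $\mu_t$ be the number of errors between $v_t$ and $U_t$.
- In (c), let $e_A$ be the number of errors between $v_t$ and $A$. If $p\ge1$, split exactly when $4e_A^2\le p$, and let $C$ consist of the vertices of $D$ that form no error with $v_t$.

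Distinct rejections correspond to distinct errors. Every deferral has $e_A\ge1$, and different deferrals involve different errors. Also $\sum_t\mu_t=\operatorname{err}(\varphi)$. So this run is a plan.

We check that $w=\varphi(v_t)$ and $C'=\varphi(C)$ define a path. For $x\in X_r^0$, the pair $\{v_r,x\}$ is not an error exactly when $\varphi(x)\in Y_r^0$. This gives the requirement in (a′), and also the condition for equality in part (1).

In (c′), we have $\varphi(C)\subseteq D'$. If $\varphi(u)\in D'$ and $u$ forms no error with $v_t$, then $u\in C$. Hence $|D'\setminus\varphi(C)|\le e_A\le\sqrt p/2$.

Finally, a deferred class contributes $p<4e_A^2$ vertices to $X_t^0$, and a split class contributes at most $e_A$. Thus $|X_t^0|\le4\mu_t^2$. Therefore $|Y_t^0|\le|X_t^0|+\mu_t\le b_t$, as required in (d′). □

**Proposition 6** *For a fixed plan, each level has at most $2^{O(n)}(1+k/n)^{2n}$ reachable states.*

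*Proof* Fix a level $t$ and put $K_t=U_t$. For $r=t,\dots,1$, mark step $r$ if at least one of the following holds:

- (i) it splits a class into two parts that both meet $K_r$;
- (ii) the list $X_r$ is nonempty at the end of step $t$, or is the source of a marked step in $\{r+1,\dots,t\}$.

Put $K_{r-1}=K_r\cup\{v_r\}$ if step $r$ is marked, and $K_{r-1}=K_r$ otherwise. The marks depend only on the plan and on $t$.

**(1)** We recover a state from data about the marked steps. Take a path to level $t$ with witness $\varphi$, and specify the set $\varphi(K_0)$ in at most $2^n$ ways. For $r=1,\dots,t$ we compute the sets $\varphi(A\cap K_r)$, $A\in\mathcal A_r$. For marked $r$ we also compute $Y_r^0\cap\varphi(K_r)$.

An unmarked step requires no information, since (i) fails. At a marked step $r$ we first specify $\varphi(v_r)$. There are two cases.

*Case 1: the source is a class $A$.* Then $\varphi(v_r)$ lies in the known set $\varphi(A\cap K_{r-1})$, which has at most $s_r$ elements.

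*Case 2: the source is a list $X_q$.* Then step $q$ is marked by (ii), and $v_r\in K_q$. By (a′), $\varphi(v_r)$ lies in the known set $Y_q^0\cap\varphi(K_q)$. By (d′), this set has at most $b_q=s_r$ elements.

Next consider a split made at step $r$. The set $D'\cap\varphi(K_r)$ is now known, and it has at most $|D'|\le2p$ elements. We specify its subset $(D'\setminus C')\cap\varphi(K_r)$ in at most $g(p)$ ways. Doing so for every split of the step determines all the sets $\varphi(A\cap K_r)$, $A\in\mathcal A_r$. The formula in (d′) then gives $Y_r^0\cap\varphi(K_r)$.

At the end we know all the sets $B(A)$ of level $t$. Every set $Y_r$ in that state has $r$ marked and equals $Y_r^0\cap\varphi(U_t)$, so it is known too. By Proposition 4, the number of states is at most
$$2^n\cdot2^{19n}\prod_{r\text{ marked}}s_r.$$

**(2)** Let $r<r'$ be consecutive marked steps. When $v_{r'}$ is selected, every class and every nonempty list has price at least $s_{r'}$.

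If $r$ satisfies (i), both parts of the split contain vertices of $K_r=K_{r'-1}$, which are still unprocessed at that moment. So the split has order at least $s_{r'}$.

If $r$ satisfies (ii), then $X_r$ is nonempty at that moment or later. Lists only shrink, so it is nonempty at that moment, and $s_{r'}\le b_r$.

The first marked step has price at most $n$. By Proposition 1 and the inequality of arithmetic and geometric means,
$$\prod_{r\text{ marked}}s_r\;\le\; n\,2.23^n\prod_{r=1}^N5(\mu_r+1)^2\;\le\; n\,2.23^n\,5^n(1+k/n)^{2n}.\qquad\square$$

We can now state the main result.

**Proposition 7** *For any two graphs with at most $n$ vertices and any $k\ge0$, a network representing $P_k(G,H)$ can be constructed in time*
$$2^{O(n)}(1+k/n)^{5n},$$
*where the implied constant is absolute. The same bound holds for the extension complexity of $P_k(G,H)$ and for the time needed to optimize a linear function over it.*

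*Proof* For each plan, generate the reachable states level by level. A state has at most $n2^n$ outgoing arcs, since an arc is determined by $w$ and the union of the sets $C'$.

Add to each node the accumulated charge, an integer of absolute value $O(n^2)$. Join a node of the last level to the terminal if its accumulated charge is at most $k$. Put the networks of all plans in parallel, with one more arc for the empty mapping.

By Proposition 5 the result represents $P_k(G,H)$. The bound follows from Propositions 4 and 6, since $\binom{n+k}n\le e^n(1+k/n)^n$. □

In both constructions, the first arc of a path determines the domain and the image of its mapping. Any side constraint on these two sets, such as connectivity or a knapsack condition, is imposed by deleting arcs at the root. The size bounds therefore also hold for the resulting polytopes, and so do the time bounds if the constraint can be tested in polynomial time.

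### 4.3 A Lower Bound on the Size

We use the theorem of Rothvoss (2017): for even $r$, the perfect matching polytope of the complete graph $K_r$ has extension complexity $2^{\Omega(r)}$.

**Proposition 8** *Fix $\Delta\ge2$. If $G$ and $H$ are connected graphs with $n$ vertices and maximum degree at most $\Delta$, then $P_0(G,H)$ has extension complexity $2^{\Theta(n)}$.*

*Proof* The upper bound is Proposition 3. For $n>\Delta+1$, every vertex is an end of an induced path on three vertices. In either graph we can greedily choose at least $n/\Delta^6$ vertices at pairwise distance at least six. The paths starting at them are disjoint, and no edge joins two of them.

Hence, for some even $r=\Omega(n)$, the graph $G$ has an induced subgraph whose components are $r$ paths $g_ia_ib_i$. Likewise, $H$ has one whose components are $r$ edges $h_ic_i$ and $r$ single vertices $d_i$.

Set to zero all variables except $y_{g_ih_j}$, $y_{a_id_i}$ and $y_{b_ic_i}$. The inequalities
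$$y_{a_id_i}+y_{b_ic_i}\le1,\qquad y_{a_id_i}+\sum_jy_{g_ih_j}\le1,\qquad y_{b_ic_i}+\sum_jy_{g_jh_i}\le1$$
are valid. Imposing equality in all of them gives a face on which
$$\sum_jy_{g_ih_j}+\sum_jy_{g_jh_i}=1\qquad(i=1,\dots,r).$$
So each vertex of the face describes an oriented perfect matching of $K_r$, with an arc $i\to j$ when $g_i$ is mapped to $h_j$.

Conversely, given an oriented perfect matching, also map $b_i$ to $c_i$ for each tail $i$, and $a_j$ to $d_j$ for each head $j$. The domain and the image are independent sets, so this mapping is exact, and it lies on the face. Thus $x_{ij}=y_{g_ih_j}+y_{g_jh_i}$ projects the face onto the perfect matching polytope. □

For $k>0$, add to $G$ a disjoint graph with exactly $k$ edges and $O(\sqrt k)$ vertices, and add as many isolated vertices to $H$. Fixing a bijection between the new vertices uses up all $k$ errors, and gives a face isomorphic to $P_0(G,H)$. Hence the worst-case extension complexity of $P_k$ is $2^{\Theta(n)}$ whenever $k=O(n)$.

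## 5 The Maximum Clique Formulation

The *association graph* has vertex set $V(G)\times V(H)$. Two pairs are adjacent if together they form an exact mapping. Its cliques are the exact mappings, and each of its independent sets $I$ gives the valid *IS inequality*
$$\sum_{(i,j)\in I}y_{ij}\le1.$$
Piva and de Souza (2012) showed that their facets are of this form. We show that these inequalities, together with branching, cannot match Proposition 3.

### 5.1 Independent Sets

**Proposition 9** *Let $G$ and $H$ be regular triangle-free graphs with $n$ vertices, with degrees between $1$ and $\Delta$. Every independent set $I$ of the association graph has at most $n'=n+2(\Delta+1)^2$ elements.*

*Proof* Regard $(u,x)$ as lying in row $u$ and column $x$. Any two elements $(u,x)$ and $(v,z)$ of $I$ satisfy $v\in N[u]$ or $z\in N[x]$. So $I$ is covered by $\Delta+1$ rows and $\Delta+1$ columns. Call a row or column *heavy* if it contains more than $\Delta+1$ elements of $I$. If none is heavy, then $|I|\le2(\Delta+1)^2$.

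Otherwise, by symmetry, let row $u$ be heavy. Every $(v,z)\in I$ has $v\in N[u]$, since the elements of row $u$ cannot all lie in the columns $N[z]$. Thus the rows that are not heavy contribute at most $(\Delta+1)^2$ elements. Also, the heavy rows are pairwise adjacent in $G$, so there are at most two.

One row contributes at most $n$ elements. If there are two heavy rows, let $R$ and $R'$ be their sets of columns. No vertex of $R'$ has a neighbour in $R$. By regularity, at least $|R|$ vertices of $H$ have a neighbour in $R$. Hence $|R|+|R'|\le n$. □

### 5.2 Branch-and-Bound

Let $\mathrm{opt}$ be the **MCIS** optimum. A *branch-and-bound tree* branches on $y_{ij}=0$ or $y_{ij}=1$, for a variable not yet fixed. At every leaf, the linear relaxation must be infeasible or have value less than $\mathrm{opt}+1$.

We allow each relaxation to contain the variable fixings, all IS inequalities, and all inequalities valid for $P_0(G,H)$ with at most $n$ nonzero coefficients. The last family includes the complete descriptions of all subinstances with at most $\sqrt n$ vertices in each graph.

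**Proposition 10** *Fix $\Delta$ and $\delta>0$. If $G$ and $H$ are as in Proposition 9 and $\mathrm{opt}\le(1-\delta)n$, then every such tree has $n^{\Omega(n)}$ leaves.*

*Proof* We descend the tree at random, in the manner of the asymmetric game of Beyersdorff et al (2010). Let $M$ be the set of pairs fixed to one so far. A pair $(i,j)$ is *free* if its variable is unfixed, and $i\notin N[u]$ and $j\notin N[x]$ for every $(u,x)\in M$.

At a free pair, take the branch $y_{ij}=1$ with probability $n^{-1/2}$. At any other pair, take the branch $y_{ij}=0$. Then $M$ is always an exact mapping, and it remains exact after adding any one free pair.

At the leaf reached, let $y^*$ be $1$ on $M$, $1/n'$ on the free pairs, and $0$ elsewhere. It respects the fixings, and we check that it satisfies the allowed inequalities.

An independent set that meets $M$ contains no other pair with a positive value. Every other independent set has value at most one, by Proposition 9. Moreover, on any set of at most $n$ coordinates, $y^*$ agrees with a convex combination of $M$ and its extensions by one free pair. So $y^*$ is feasible.

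Put $h=\lfloor\delta n/(4\Delta+4)\rfloor$. Suppose that $|M|<h$ and that fewer than $n^{7/4}$ random decisions took the zero branch. Then the value of $y^*$ is at least
$$\frac{(1-\delta/4)^2n^2-n^{7/4}}{n'}\ \ge\ \Big(1-\frac\delta2-o(1)\Big)n.$$
For large $n$ this exceeds $\mathrm{opt}+1$, which is impossible at a leaf. Thus each leaf is reached with probability at most $\max\{n^{-h/2},e^{-n^{5/4}}\}$. For large $n$ there are at least $n^{h/2}$ leaves. □

For example, take a cycle and any cubic triangle-free graph of the same order. In the cubic graph, each vertex of a common induced subgraph has a neighbour outside it. Hence $\mathrm{opt}\le3(n-\mathrm{opt})$, and the proposition applies with $\delta=1/4$.

## 6 Computational Consequences

*Edit distance and edge subgraphs.* We use the node-map definition of edit distance. Pad both graphs with isolated dummy vertices until each has $|V(G)|+|V(H)|$ vertices. Nonnegative costs $c_{ij}$ then express vertex substitutions, insertions and deletions. With unit edge costs, the distance is
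$$D=\min_{\varphi\text{ bijective}}\Big(\sum_ic_{i\varphi(i)}+\operatorname{err}(\varphi)\Big).$$
The Maximum Common Edge Subgraph problem, studied polyhedrally by Bahiense et al (2012), asks for a mapping that sends as many edges as possible to edges.

**Proposition 11** *For graphs with at most $n$ vertices, the edit distance $D$ with nonnegative vertex costs and unit edge costs can be computed in time $(2+D/n)^{O(n)}$. If both graphs have at most $dn$ edges, Maximum Common Edge Subgraph and Subgraph Isomorphism can be solved in time $(2+d)^{O(n)}$.*

*Proof* Let $F(k)$ be the least vertex cost of a bijection with at most $k$ errors, or $\infty$ if there is none. Proposition 7 computes it, using the weights $L-c_{ij}$ for a large number $L$. We have $D=\min_k(F(k)+k)$.

Evaluate $F(0),F(1),\dots$, and stop when $k$ exceeds the best value of $F(k)+k$ found so far or the number of vertex pairs. An optimal bijection has at most $D$ errors, so only values $k\le D$ are evaluated.

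For the second statement, pad the graphs to equal order. A bijection sends exactly $(|E(G)|+|E(H)|-\operatorname{err}(\varphi))/2$ edges to edges, and it has at most $2dn$ errors. Minimizing the number of errors therefore solves Maximum Common Edge Subgraph, and Subgraph Isomorphism reduces to it. □

*Dependence on the number of errors.* The lower bound of Cygan et al (2017) concerns dense graphs. We adapt their idea of guessing multiplicities to constant values of $k/n$. We use the following standard consequence of **ETH** (Impagliazzo et al, 2001; Cygan et al, 2017): for some $\gamma>0$, 3-colourability of graphs with $m$ vertices and maximum degree four cannot be decided in time $O(2^{\gamma m})$.

**Proposition 12** *Assume **ETH**. There is $c>0$ such that, for every sufficiently large constant $d$, the problem of Section 1 with weights in $\{0,1\}$ and $k\le dn$ cannot be solved in time $O(d^{cn})$.*

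*Proof* Let $r$ be the largest integer with $27^r\le d$, and put $q=3^r$. Let $J$ be a graph of maximum degree four, padded to $m=rn$ vertices. Divide its vertices into $n$ ordered blocks of size $r$. The graph $G$ has the blocks as vertices, two being adjacent when an edge of $J$ joins them. Its maximum degree is at most $4r$.

Partition $V(G)$ into independent *groups* of size at most $q$, with at most one edge between any two groups. The usual greedy method for harmonious colourings (McDiarmid and Luo, 1991) does this with $n/q+O_d(1)$ groups. When placing $v$, it avoids:

- the full groups, of which there are at most $n/q$;
- the groups containing a vertex within distance two of $v$;
- the groups already joined by an edge to the group of a neighbour of $v$.

There are only $O_d(1)$ groups of the last two kinds.

For each group $Q$, the graph $H$ has $|Q|$ vertices, called *slots*. Each slot carries a word in $\{1,2,3\}^r$. We try all multisets of words for all groups. There are at most $\prod_Q2^{|Q|+q}=O_d(4^n)$ possibilities.

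A block and a slot have weight one if they belong to the same group and the word properly colours the block. All other weights are zero. For each edge $uv$ of $G$, join a slot of the group of $u$ to a slot of the group of $v$ if their words, applied to $u$ and $v$, properly colour all edges of $J$ between these two blocks. Then $|E(H)|\le2rnq^2\le dn$. Put $k=|E(H)|-|E(G)|$, and discard the instance if $k<0$.

A bijection has at most $k$ errors exactly when it sends every edge of $G$ to an edge of $H$. Since only one edge of $G$ joins any two groups, $J$ is 3-colourable if and only if one of the instances has a solution of weight $n$.

An algorithm with running time $O(d^{cn})$ would thus decide 3-colourability in time $2^{(2/r+10c)m}$, up to a polynomial factor. For $c=\gamma/20$ and large $d$, this contradicts **ETH**. □

## 7 Conclusions

The **MCIS** polytope can have more than $n!$ vertices, but it always has a complete description of single-exponential size with additional variables. This order of growth is optimal. It persists when linearly many errors are allowed, and when arbitrary conditions are placed on the domain and the image.

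These results support the view of Piva and de Souza that the problem should be treated directly. They also proposed studying Clique on graphs with vertex set $V(G)\times V(H)$ in which all rows and columns are independent. Under **ETH** that problem cannot be solved in time $n^{o(n)}$, by the lower bound for Permutation Clique of Lokshtanov et al (2018). What our formulation uses is a further property of association graphs: after an exact partial mapping, the remaining candidate pairs form disjoint products $A\times B(A)$.

The networks need exponential memory, and the constant in Proposition 7 is far too large for direct use. We make no claim about practical performance. It remains to determine the best base in Proposition 3, and to find out whether merging equal states improves existing solvers.
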